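\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\round}{\texttt{Round-Cover}}

\title{Submodular Cover with Partition and Fairness Constraints\\ without Bicriteria Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Submodular cover with partition constraints asks for a set that reaches a threshold $\tau$ while its cost is spread over groups in prescribed proportions. Existing algorithms are bicriteria: they stop at $(1-\epsilon)\tau$, and pay a factor of $\log\tau$ to reach $\tau$. Without groups, Wolsey's theorem gives the ratio $1+\ln\Lambda$ for monotone integer-valued objectives, where $\Lambda$ is the largest value of a single element. We show that this bound survives, up to a constant factor, under partition, knapsack partition, fairness and arbitrary matroid constraints. Our randomized polynomial-time algorithms reach the threshold exactly with ratio $O(\log 2\Lambda)$, independently of the size of the ground set, the threshold and the number of groups. This order is optimal. The results follow from a rounding theorem: every point of a matroid polytope that dominates $O(\log2\Lambda)$ times a fractional cover is a convex combination of independent sets that are exact covers.
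\end{abstract}

\section{Introduction}

Many selection tasks in machine learning, such as summarization and data curation, require a cheap subset that meets a quality target. Quality is often modeled by a function $f:2^U\to\mathbb{R}$ on a ground set of size $n$. Write $\Delta f(A,i)=f(A\cup\{i\})-f(A)$. The function is \textit{monotone} if these gains are nonnegative, and \textit{submodular} if they do not increase as $A$ grows.

The submodular cover problem asks for a cheapest set $S$ with $f(S)\geq\tau$. For monotone integer-valued $f$, Wolsey \cite{wolsey} proved that the greedy algorithm has ratio at most $1+\ln\Lambda$, where $\Lambda=\max_if(\{i\})$. The threshold is met exactly, and the ratio does not grow with the size of the instance.

Chen, Chen and Crawford \cite{ccc} introduced Submodular Cover with Partition Constraints (SCP). Here $U$ is split into groups $U_1,\dots,U_N$, and the goal is to minimize a budget $v$ of which group $j$ may use only the share $p_jv$. They also studied a version with element costs (SCKP) and the fair version (SCF) of \cite{fsc}. Their algorithms run greedy in feasible blocks and reach $(1-\epsilon)\tau$ with ratio $O(\log(1/\epsilon))$. In the bicriteria sense, partition constraints therefore cost only a constant factor more than a single budget.

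However, this does not extend Wolsey's theorem. To reach $\tau$, the block algorithm needs $\log_2\tau$ blocks, even when $\Lambda=1$ (Section~\ref{sec:tight}). After $O(\log2\Lambda)$ blocks the remaining deficit is small in total, which is enough under one budget. With many groups, the whole deficit can fall on a few of them. For explicit set systems such local failures are usually avoided by the Lov\'asz local lemma. A submodular function given by an oracle has no sparse dependency graph, since the gain of one element can depend on all the others.

In this work we show that Wolsey's bound nevertheless holds up to a constant factor. Our contributions are as follows.
\begin{enumerate}
\item In Section~\ref{sec:round}, we prove a rounding theorem. A fractional cover, scaled by $O(\log2\Lambda)$, can be rounded to an exact cover inside any matroid whose polytope contains it. Sparse linear side constraints are preserved up to a small additive error.
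\item In Section~\ref{sec:part}, we obtain $O(\log2\Lambda)$-approximations for SCP and SCKP with $f(S)\geq\tau$. More generally, if a matroid has an independent cover, we find a cover made of $O(\log2\Lambda)$ independent sets.
\item In Section~\ref{sec:fair}, we obtain the same ratio for SCF when the groups have enough elements. Both the threshold and the proportions are met exactly.
\end{enumerate}
Section~\ref{sec:tight} shows that the order $\log\Lambda$ is necessary. Our constant is large, and whether $(1+o(1))\ln\Lambda$ is achievable remains open.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Problem & Earlier methods & This paper & Hardness \cite{trevisan}\\
\midrule
SCP, any matroid & $\min\{\Lambda,O(\log\tau)\}$ & $O(\log2\Lambda)$ & $\ln\Lambda-O(\ln\ln\Lambda)$\\
SCKP & $O(\log\tau)$ & $O(\log2\Lambda)$ & $\ln\Lambda-O(\ln\ln\Lambda)$\\
SCF & $\min\{\Lambda,O(\log\tau)\}$ & $O(\log2\Lambda)$ & $\ln\Lambda-O(\ln\ln\Lambda)$\\
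\bottomrule
\end{tabular}
\caption{Approximation ratios when the threshold must be met exactly.}
\end{table}

\subsection{Related Work}

For SCKP, Chen, Chen and Crawford \cite{ccc} find in polynomial time a set of value $(1-\epsilon)\tau$ with budget $O(\log(1/\epsilon))\,v_{OPT}$. For any matroid, Feldman and Kuhnle \cite{fk} find a union of $\lceil\log_2(1/\epsilon)\rceil$ independent sets whose value is at least $1-\epsilon$ times the best independent value. A continuous version needs only $\lceil\ln(1/\epsilon)\rceil$ sets. Taking $\epsilon<1/\tau$ gives the ratios $O(\log\tau)$ in the table. The ratio $\Lambda$ follows from polymatroid intersection \cite{edmonds}, because an integer base of $f$ supported on an independent cover lies in $\Lambda$ times the matroid polytope.

Local bounds are known for explicit objectives. Srinivasan \cite{srinivasan} uses an extension of the local lemma for column-sparse covering and min-max integer programs. Makespan minimization on unrelated machines \cite{lst} is a case of SCKP with $\Lambda=1$. For general polymatroids, C\u{a}linescu, Chekuri and Vondr\'ak \cite{ccv} analyze random sampling with a loss of $\ln f(U)$. Our Lemma~\ref{lem:start} adapts their decay argument to unequal sampling rates.

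Our rounding takes its outline from recent algorithms for the Kadison--Singer problem, in particular those of Ezeunala and Jiang \cite{ej} and Kathuria \cite{kathuria}; see also \cite{simple}. They walk along directions of negative curvature of a potential, supply that curvature by a nonlinear function of each coordinate, and, in higher rank, use powers or norms tuned to the logarithm of the rank. Those potentials need a matrix representation. The new ingredients here are a potential defined for every integer-valued submodular function, and a curvature argument that is compatible with every matroid. We also use the pair moves of pipage rounding \cite{ccpv}, the rule of Beck and Fiala for dropping constraints \cite{bf}, and the round-or-cut method \cite{carr}.

\section{Algorithms and Theoretical Analyses}

Throughout, $f$ is monotone, submodular and integer-valued, $f(\emptyset)=0$, and $f$ is given by a value oracle. Matroids are given by independence oracles, and $\cP(\cM)$ is the independence polytope of $\cM$. We may assume that $\tau$ is a positive integer with $\tau\leq f(U)$. Replacing $f$ by $\min\{f,\tau\}$ does not increase $\Lambda$, so we assume $f(U)=\tau$. In particular $\tau\leq n\Lambda$. A \textit{cover} is a set $S$ with $f(S)=\tau$. We set
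\[
\ell=\lceil\ln(4\Lambda)\rceil\geq2,\qquad L=7200\,\ell .
\]
All algorithms succeed with probability at least $1-\delta$, and their running times are polynomial in $\log(1/\delta)$.

\subsection{Rounding Fractional Covers under a Matroid Constraint}\label{sec:round}

We use the relaxation of Wolsey \cite{wolsey}.

\begin{definition}
A vector $x\in\mathbb{R}_{\geq0}^U$ is a \textit{fractional cover} if
\begin{equation}\label{eq:wolsey}
\sum_{i\in U}x_i\,\Delta f(A,i)\geq\tau-f(A)\qquad\forall A\subseteq U.
\end{equation}
\end{definition}

The indicator vector of a cover satisfies \eqref{eq:wolsey}. Our algorithm \round{} does not need to know whether its input does. It either rounds the input or finds a violated inequality.

\begin{theorem}\label{thm:round}
Let $\cM$ be a matroid on $U$, let $x\geq0$, and let $y^0\in\cP(\cM)$ satisfy $y^0_i\geq\min\{1,Lx_i\}$ for all $i$. Let $W$ be a matrix whose columns are indexed by $U$ and have $\ell_1$ norm at most $1$, and let $\omega\in\mathbb{R}^U$. In time polynomial in the input size, $\Lambda$ and $\|\omega\|_1$, \round{} returns either a set $A$ that violates \eqref{eq:wolsey}, or a cover $S\subseteq\operatorname{supp}(y^0)$ that is independent in $\cM$ and satisfies
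\[
\|W(\one_S-y^0)\|_\infty\leq L,\qquad\langle\omega,\one_S-y^0\rangle\leq4n .
\]
\end{theorem}

The last error term does not scale with $\omega$. As a result, the rounding can preserve the selection probability of every element.

\begin{corollary}\label{cor:hull}
If $x$ in Theorem~\ref{thm:round} is a fractional cover, then $y^0$ is a convex combination of indicator vectors of independent covers $S$ with $\|W(\one_S-y^0)\|_\infty\leq L$.
\end{corollary}

We now describe the potential that guides the algorithm. Put
\[
\nu=n+\|\omega\|_1,\qquad\lambda=\ell+\frac1{10\nu}.
\]
To a fractional point $y$ we associate the numbers
\[
a_i=\sqrt{\frac{y_i+1/n}{2}},\qquad g_i=\psi(y_i):=\frac{a_i^2+a_i^3}{1200}.
\]
Fix a set $S$ of elements already chosen, and let $E=\{i:\Delta f(S,i)>0\}$. Given rates $\gamma\in\mathbb{R}_{>0}^E$, let each $i\in E$ arrive at an independent exponential time $T_i$ of rate $\gamma_i$. Define
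\[
R_t=S\cup\{i\in E:T_i\leq t\},\qquad D_i(t)=\mE\,\Delta f(R_t,i),\qquad\phi_i(\gamma)=\int_0^\infty t^\ell D_i(t)\,dt .
\]
By Lemma~\ref{lem:fixed}, there is a unique $\gamma$ with
\begin{equation}\label{eq:fixed}
\gamma_i\,\phi_i(\gamma)^{1/(\lambda+1)}=g_i\qquad\forall i\in E .
\end{equation}
For these rates, the potential is
\[
V_S(y)=\sum_{i\in E}\gamma_i\phi_i(\gamma).
\]

The root of $\phi_i$ in \eqref{eq:fixed} measures how long element $i$ keeps a positive gain. Its order is about $\ln\Lambda$, so the size of that gain changes it by only a constant factor. Equation \eqref{eq:fixed} thus says that $i$ arrives while it is still useful with probability of order $g_i$. Since $\lambda$ is only slightly larger than $\ell$, a shortage of fractional mass in any part of the instance makes the potential enormous. A polynomial bound on $V_S$ then controls all elements at once.

\round{} (Algorithm~\ref{alg:round}) moves $y$ toward a vertex of $\cP(\cM)$ while it decreases
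\[
G_S(y)=V_S(y)-\|y\|_2^2+\langle\omega,y\rangle .
\]
An element is \textit{fractional} if $0<y_i<1$. Row $j$ of $W$ is \textit{active} if $\sum_{i\text{ fractional}}|W_{ji}|>L$. Let $\cH(y)$ be the space of directions that are parallel to the smallest face of $\cP(\cM)$ containing $y$ and orthogonal to all active rows. The step size $\alpha_0$ is inverse polynomial and is fixed in Appendix~\ref{app:main}.

\begin{algorithm}[h]
\caption{\round}\label{alg:round}
\begin{algorithmic}[1]
\State \textbf{Input:} $f,\cM,x,y^0,W,\omega$
\State $y\gets y^0$, $S\gets\{i:y_i=1\}$
\State Estimate $V_S(y)$ within a factor of $2$
\If{the estimate exceeds $n$}
\State Sample sets $A$ as in Lemma~\ref{lem:start}, and \textbf{return} one that violates \eqref{eq:wolsey}
\EndIf
\While{$y$ is not integral}
\State Find a unit vector $h\in\cH(y)$ with $\partial_h^2V_S(y)\leq1/2$ and $\partial_hG_S(y)\leq\alpha_0/4$\label{line:dir}
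\State $\alpha\gets\max\{\alpha'\leq\alpha_0:y+\alpha'h\in\cP(\cM)\}$
\State $y\gets y+\alpha h$, $S\gets\{i:y_i=1\}$
\EndWhile
\State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

The main task is to show that the direction in Line~\ref{line:dir} exists. The Hessian of $V_S$ is governed by a symmetric matrix $K$. Integrality of $f$ makes the diagonals of $K$ and $K^2$ small. Submodularity makes all entries of $K$ nonnegative, so the off-diagonal entries can only help when mass is exchanged between two elements. These are exactly the moves that a face of a matroid polytope permits. The proofs are in Appendix~\ref{app:round}.

\subsection{Submodular Cover with Partition and Knapsack Partition Constraints}\label{sec:part}

Given costs $c:U\to\mathbb{R}_{\geq0}$ and shares $p_j>0$, SCKP is the problem
\[
\min\{v:\ f(S)\geq\tau,\ \ c(S\cap U_j)\leq p_jv\ \ \forall j\in[N]\},
\]
and SCP is the case of unit costs. We first convert Theorem~\ref{thm:round} into an algorithm that needs no fractional input.

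\begin{theorem}\label{thm:convert}
Let $\cM$ be a matroid. Let $c_1,c_2,\dots$ be nonnegative additive costs with budgets $b_j>0$, such that each element has positive cost in at most $d$ of them. Suppose that some independent cover meets all budgets. Then in time polynomial in the input size and $\Lambda$ one can find a cover $S$ that is a union of $L$ independent sets and has $c_j(S)\leq(d+1)Lb_j$ for all $j$.
\end{theorem}

\begin{corollary}\label{cor:sckp}
There is a randomized polynomial-time algorithm for SCKP, and hence for SCP, that returns $S$ and $v_S$ with
\[
f(S)\geq\tau,\qquad c(S\cap U_j)\leq p_jv_S\ \ \forall j\in[N],\qquad v_S\leq O(\log2\Lambda)\,v_{OPT}.
\]
\end{corollary}

The proofs are in Appendix~\ref{app:part}.

\subsection{Submodular Cover with Fairness Constraint}\label{sec:fair}

A set $S$ is \textit{fair} if $p_j|S|\leq|S\cap U_j|\leq q_j|S|$ for all $j$. SCF asks for a smallest fair cover, which we denote by $OPT$.

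\begin{theorem}\label{thm:fair}
Suppose that $U$ contains a fair set of size $L|OPT|$. Then a fair cover of size at most $L|OPT|$ can be found in randomized polynomial time.
\end{theorem}

The assumption holds, for example, if $|U_j|\geq L|OPT\cap U_j|$ for all $j$. Some such assumption is needed. Take two groups with shares exactly $1/2$, where the second consists of $k$ elements of value zero. Finding any fair cover then means finding a cover of size at most $k$ in the first group, which is NP-hard. The proof of the theorem is in Appendix~\ref{app:fair}.

\subsection{Tight Examples}\label{sec:tight}

With one group, all three problems contain set cover with sets of size at most $\Lambda$. Trevisan \cite{trevisan} showed that this is NP-hard to approximate within $\ln\Lambda-O(\ln\ln\Lambda)$.

The logarithm in Theorem~\ref{thm:round} is needed even for existence. Let $U=[2k]$, and let $f(S)$ count the $k$-subsets of $U$ that meet $S$. Then $\Lambda\leq4^k$, and $x=\one/k$ is a fractional cover. The vector $(k/2)x$ lies in the polytope of the uniform matroid of rank $k$, but every cover has more than $k$ elements.

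Finally, the block-greedy algorithm of \cite{ccc} has no ratio that depends on $\Lambda$ alone. Let $N=\tau=2^k$ and $U_j=\{(j,t):j\leq t\leq N\}$, with equal shares, and let $f(S)$ count the distinct values of $t$ in $S$. Then $\Lambda=1$, and one element per group suffices. Let each block visit the groups in order and take one element from each, with ties broken toward the largest $t$. If the values $1,\dots,2m$ are uncovered, the next block covers only $m+1,\dots,2m$. The first group therefore receives $1+\log_2\tau$ elements.

\section{Reproducibility statement}
This paper reports no experiments. The appendix proves all new results, using only the cited facts about matroids, the ellipsoid method and bicriteria algorithms.

\appendix
\section*{Appendix}

\section{Appendix for Section \ref{sec:round}}\label{app:round}

In this section we prove Theorem~\ref{thm:round} and Corollary~\ref{cor:hull}. We first study the arrival process and the potential. We then find a good direction, show how to compute the potential, and treat the starting point. Integrals without limits are over $t\in[0,\infty)$.

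\subsection{The Arrival Process}

Fix $S$ and arbitrary rates $\gamma\in\mathbb{R}_{>0}^E$. For $i,k\in E$ define
\begin{align*}
H(t)&=\mE[\tau-f(R_t)], & Q_{ik}(t)&=\mE[\Delta f(R_t,i)-\Delta f(R_t\cup\{k\},i)],\\
\pi_i&=\gamma_i\phi_i, & J_{ik}&=\gamma_i\gamma_k\int t^{\ell+1}Q_{ik}.
\end{align*}
The matrix $Q$ is symmetric, $0\leq Q_{ik}\leq D_k$, and $Q_{ii}=D_i$. Elements outside $E$ have zero gain over every superset of $S$. Hence $H\leq\sum_iD_i$, while $D_i(t)\leq\Lambda e^{-\gamma_it}$. All these functions are finite combinations of decaying exponentials, which justifies differentiation under the integral and integration by parts below.

Since $\Pr[k\notin R_t]=e^{-\gamma_kt}$, every set function $Z$ satisfies
\[
\frac{\partial}{\partial\gamma_k}\mE Z(R_t)=t\,\mE[Z(R_t\cup\{k\})-Z(R_t)].
\]
Moreover $\mE Z(R_t)$ depends only on $t\gamma$. Therefore
\[
\frac{\partial H}{\partial\gamma_k}=-tD_k,\qquad\frac{\partial D_i}{\partial\gamma_k}=-tQ_{ik},\qquad H'=-\sum_k\gamma_kD_k,\qquad D_i'=-\sum_k\gamma_kQ_{ik}.
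\]
Integration by parts gives
\begin{equation}\label{eq:parts}
\sum_i\pi_i=\ell\int t^{\ell-1}H,\qquad\sum_kJ_{ik}=(\ell+1)\pi_i,\qquad\gamma_i^2\sum_k\gamma_k\int t^{\ell+2}Q_{ik}=(\ell+2)J_{ii}.
\end{equation}
In the coordinates $\theta_i=\ln\gamma_i$ we also get
\begin{equation}\label{eq:theta}
\frac{\partial\ln\phi_i}{\partial\theta_k}=-\frac{J_{ik}}{\pi_i},\qquad\frac{\partial}{\partial\theta_k}\sum_i\pi_i=-\ell\pi_k .
\end{equation}

The next lemma is where the integrality of $f$ enters.

\begin{lemma}\label{lem:moment}
Let $\xi$ be $H$ or one of the $D_i$, and let $\mu_r=\int t^r\xi$. For every integer $r\geq1$,
\[
\mu_{2r+1}\leq5^{r+1}\mu_r^2\qquad\text{and}\qquad\mu_{r+1}/\mu_r\leq5\mu_r^{1/(r+1)} .
\]
\end{lemma}

\begin{proof}
We have $\xi(t)=\mE Z(R_t)$ for a nonincreasing set function $Z$ with values in $\{0,1,2,\dots\}$. Such a function satisfies
\[
Z(R\cup R')\leq\min\{Z(R),Z(R')\}\leq Z(R)Z(R').
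\]
The set $R_{t+t'}$ is distributed as the union of independent copies of $R_t$ and $R_{t'}$. Hence $\xi(t+t')\leq\xi(t)\xi(t')$. Multiply by $(tt')^r$ and integrate over $t,t'\geq0$ to get
\[
\frac{(r!)^2}{(2r+1)!}\,\mu_{2r+1}\leq\mu_r^2 .
\]
The first claim follows from $(2r+1)\binom{2r}{r}\leq(2r+1)4^r\leq5^{r+1}$. Jensen's inequality for the density $t^r\xi/\mu_r$ gives $(\mu_{r+1}/\mu_r)^{r+1}\leq\mu_{2r+1}/\mu_r$, which proves the second.
\end{proof}

\subsection{The Potential}

Define
\[
P_{ik}=\frac{J_{ik}}{(\lambda+1)\pi_i},\qquad K_{ik}=\frac{J_{ik}}{(\lambda+1)\sqrt{\pi_i\pi_k}},\qquad\rho=\frac{\ell+1}{\lambda+1}\in(1/2,1).
\]
By \eqref{eq:parts} and the symmetry of $J$, the nonnegative matrix $P$ has all row sums equal to $\rho$, and $\pi^\top P=\rho\pi^\top$. The matrix $K$ is symmetric, nonnegative and similar to $P$. Its eigenvalues therefore lie in $[-\rho,\rho]$, and $\rho$ is one of them if $E\neq\emptyset$.

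\begin{lemma}\label{lem:fixed}
For $y>-\one/n$, equation \eqref{eq:fixed} has a unique solution, which is smooth in $y$. If $S\subseteq S'$, then $V_{S'}(y)\leq V_S(y)$.
\end{lemma}

\begin{proof}
The solutions correspond to the fixed points of
\[
\mathcal{T}(\theta)_i=\ln g_i-\frac{\ln\phi_i(e^\theta)}{\lambda+1}.
\]
By \eqref{eq:theta}, the Jacobian of $\mathcal{T}$ is $P$. So $\mathcal{T}$ preserves the coordinatewise order and contracts the maximum norm by the factor $\rho$. This gives existence and uniqueness. Smoothness follows from the implicit function theorem.

Let primes denote the objects for $S'$, so that $E'\subseteq E$. The elements of $E\setminus E'$ have zero gain over $S'$. Thus, for $i\in E'$,
\[
\Delta f(S'\cup(R_t\cap E'),i)=\Delta f(S'\cup R_t,i)\leq\Delta f(R_t,i).
\]
At the fixed point $\theta$ of $\mathcal{T}$, this gives $\mathcal{T}'(\theta|_{E'})\geq\theta|_{E'}$. Iterating $\mathcal{T}'$ shows that $\gamma'\geq\gamma|_{E'}$. By \eqref{eq:fixed},
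\begin{equation}\label{eq:pi}
\pi_i=g_i(g_i/\gamma_i)^\lambda ,
\end{equation}
and likewise for $S'$. Hence $\pi_i'\leq\pi_i$ for all $i\in E'$.
\end{proof}

From now on $\gamma$ is the solution of \eqref{eq:fixed} unless stated otherwise, so that $V_S(y)=\sum_i\pi_i$.

\begin{lemma}\label{lem:hessian}
Let $h\in\mathbb{R}^U$. For $i\in E$ put $\sigma_i=\psi'(y_i)h_i/\psi(y_i)$, $w_i=\sqrt{\pi_i}\,\sigma_i$ and $\kappa_i=\psi(y_i)\psi''(y_i)/\psi'(y_i)^2$. Then
\[
\partial_h^2V_S(y)=\frac{\ell}{1-\rho}\Big(\lambda\,w^\top K(I-K)^{-1}w-\sum_{i\in E}\kappa_iw_i^2\Big).
\]
Moreover $\kappa_i\geq\frac6{25}a_i$ when $y_i\in[0,1]$.
\end{lemma}

\begin{proof}
Let dots denote derivatives along $h$, so that $\sigma_i=\dot g_i/g_i$. Differentiating $\theta=\mathcal{T}(\theta)$ gives $\dot\theta=(I-P)^{-1}\sigma$. By \eqref{eq:theta} and $\pi^\top P=\rho\pi^\top$,
\begin{equation}\label{eq:first}
\dot V_S=-\ell\,\pi^\top\dot\theta=-\frac{\ell}{1-\rho}\sum_i\frac{\pi_i}{g_i}\,\dot g_i .
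\end{equation}
By \eqref{eq:pi}, the logarithmic derivative of $\pi_i/g_i$ is $\lambda(\sigma_i-\dot\theta_i)=-\lambda(P(I-P)^{-1}\sigma)_i$. Also $\ddot g_i/g_i=\kappa_i\sigma_i^2$. Therefore
\begin{equation}\label{eq:second}
\ddot V_S=\frac{\ell}{1-\rho}\sum_i\pi_i\Big(\lambda\sigma_i\big(P(I-P)^{-1}\sigma\big)_i-\kappa_i\sigma_i^2\Big).
\end{equation}
This is the stated formula, because $K_{ik}=\sqrt{\pi_i}P_{ik}/\sqrt{\pi_k}$. Direct calculation gives $\kappa_i=3a_i(1+a_i)/(2+3a_i)^2$. The function $3(1+a)/(2+3a)^2$ is decreasing and equals $6/25$ at $a=1$, and $a_i\leq1$.
\end{proof}

Set $s=1/(100\lambda)$, so that $s\leq1/200$.

\begin{lemma}\label{lem:diag}
If $y\in[0,1]^U$ and $V_S(y)\leq4\nu$, then $K_{ii}\leq sa_i^2$ and $(K^2)_{ii}\leq2sa_i^2$ for all $i\in E$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moment} with $r=\ell$, followed by \eqref{eq:fixed} and \eqref{eq:pi},
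\[
(\lambda+1)K_{ii}=\gamma_i\frac{\int t^{\ell+1}D_i}{\int t^\ell D_i}\leq5\gamma_i\phi_i^{1/(\ell+1)}=5g_i\Big(\frac{\pi_i}{g_i}\Big)^{\frac{\lambda-\ell}{\lambda(\ell+1)}} .
\]
Since $g_i\geq1/(2400n)$, we have $\pi_i/g_i\leq9600\nu^2\leq e^{10\nu}$. The last power is thus at most $e^{1/6}\leq6/5$. As $g_i\leq a_i^2/600$, we get $(\lambda+1)K_{ii}\leq a_i^2/100$, which proves the first claim.

By the Cauchy--Schwarz inequality and $Q_{ik}\leq D_k$,
\[
J_{ik}^2\leq\gamma_i^2\Big(\gamma_k\int t^\ell Q_{ik}\Big)\Big(\gamma_k\int t^{\ell+2}Q_{ik}\Big)\leq\pi_k\,\gamma_i^2\gamma_k\int t^{\ell+2}Q_{ik}.
\]
The last identity in \eqref{eq:parts} now gives
\[
(K^2)_{ii}=\sum_k\frac{J_{ik}^2}{(\lambda+1)^2\pi_i\pi_k}\leq\frac{\ell+2}{\lambda+1}K_{ii}\leq2K_{ii}.\qedhere
\]
\end{proof}

\subsection{Finding a Direction}

\begin{lemma}\label{lem:direction}
Let $y\in\cP(\cM)$ and $S=\{i:y_i=1\}$, and suppose that $V_S(y)\leq4\nu$. If $y$ is integral, then $S$ is a cover. Otherwise there is a unit vector $h\in\cH(y)$ with $\partial_h^2V_S(y)\leq0$.
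\end{lemma}

\begin{proof}
Let $n'$ be the number of fractional elements. Since $E$ is disjoint from $S$, Lemma~\ref{lem:diag} gives
\begin{equation}\label{eq:trace}
\tr K^2\leq2s\sum_{i\notin S}a_i^2\leq s(n'+1).
\end{equation}
If $n'=0$, then $\tr K^2<\rho^2$. This forces $E=\emptyset$, so $S$ is a cover. Assume from now on that $n'\geq1$.

\emph{Step 1: directions in the face.} Call a set $T$ tight if $y(T)$ equals its rank. The indicator vectors of all tight sets are spanned by those of a maximal chain of tight sets \cite{schrijver}. The differences of consecutive members of the chain are disjoint, and $y$ has an integer sum on each. No difference therefore contains exactly one fractional element.

Within each difference, form as many disjoint pairs $\{i,k\}$ of fractional elements as possible, and take the directions $\one_{\{i\}}-\one_{\{k\}}$. For each fractional $i$ outside the chain, take the direction $\one_{\{i\}}$. We obtain directions $h^1,\dots,h^m$ that are parallel to the face and have disjoint supports, with $n'\leq3m$.

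Fix $\eta>0$. Extend $K$ by zeros to the index set $U\setminus S$. Extend the map $h\mapsto w$ of Lemma~\ref{lem:hessian} by setting $w_i=\eta h_i$ for $i\notin S\cup E$. This map multiplies each coordinate by a positive number. Rescale each $h^b$ so that its image $w^b$ has $\sum_ia_i(w_i^b)^2=1$, and let $B$ be the matrix with columns $w^1,\dots,w^m$. By disjointness,
\begin{equation}\label{eq:norm}
\sum_ia_i(Bz)_i^2=\|z\|_2^2\qquad\forall z\in\mathbb{R}^m .
\end{equation}

\emph{Step 2: three estimates.} Each $w^b$ has at most one positive and one negative entry. The matrices $K$ and $K^2$ are entrywise nonnegative, so their off-diagonal entries contribute at most zero to their quadratic forms at $w^b$. Lemma~\ref{lem:diag} and $a_i\leq1$ give
\begin{equation}\label{eq:traces}
\tr(B^\top KB)\leq sm,\qquad\tr(B^\top K^2B)\leq2sm .
\end{equation}
Let $X_i=\sum_b(w_i^b)^2$. Each entry of $B^\top KB$ is a sum of at most four terms. Using $2X_iX_k\leq X_i^2+X_k^2$, we get
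\begin{equation}\label{eq:frob}
\|B^\top KB\|_F^2\leq4\sum_{i,k}X_iX_kK_{ik}^2\leq4\sum_iX_i^2(K^2)_{ii}\leq8s\sum_i(a_iX_i)^2\leq8sm .
\end{equation}

\emph{Step 3: removing few dimensions.} By \eqref{eq:trace}, $\tr K^2\leq4sm$. Hence $K$ has at most $16sm$ eigenvalues above $1/2$. The matrix $W$ has at most $n'/L\leq sm$ active rows. Let $\mathcal{Z}$ consist of all $z\in\mathbb{R}^m$ such that $Bz$ is orthogonal to the eigenvectors of $K$ with eigenvalue above $1/2$, and $\sum_bz_bh^b$ is orthogonal to the active rows. Then $\mathcal{Z}$ has codimension at most $17sm\leq m/10$.

Let $\Pi$ be the orthogonal projection onto $\mathcal{Z}$. The matrix $B^\top K^2B$ is positive semidefinite. By \eqref{eq:traces} and \eqref{eq:frob},
\begin{align*}
\tr\big(\Pi B^\top(K+2K^2)B\big)&\leq\tr(B^\top KB)+\|I-\Pi\|_F\,\|B^\top KB\|_F+2\tr(B^\top K^2B)\\
&\leq sm+\sqrt{17sm}\sqrt{8sm}+4sm\leq17sm .
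\end{align*}
Since $\dim\mathcal{Z}\geq0.9m$, there is a unit vector $z\in\mathcal{Z}$ for which $w=Bz$ satisfies $w^\top(K+2K^2)w\leq19s$.

\emph{Step 4: curvature.} For $u\leq1/2$ we have $u/(1-u)\leq u+2u^2$. By the choice of $\mathcal{Z}$, equation \eqref{eq:norm} and the bound on $\kappa_i$,
\[
\lambda\,w^\top K(I-K)^{-1}w\leq19\lambda s=0.19\sum_{i\notin S}a_iw_i^2\leq\sum_{i\in E}\kappa_iw_i^2+\eta^2\|h\|_2^2,
\]
where $h=\sum_bz_bh^b$ is a nonzero vector of $\cH(y)$. By Lemma~\ref{lem:hessian}, the least eigenvalue of the Hessian of $V_S$ restricted to $\cH(y)$ is at most $\ell\eta^2/(1-\rho)$. This holds for every $\eta>0$, so that eigenvalue is at most zero.
\end{proof}

\subsection{Computing the Potential}

\begin{lemma}\label{lem:compute}
Let $y\in[-\frac1{2n},2]^U$.
\begin{enumerate}
\item The rates $\gamma$ and the value $V_S(y)$ can be computed within a factor $1\pm\eta$ in randomized time polynomial in $\nu$, $\Lambda$ and $1/\eta$.
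\item There is $\Gamma=\operatorname{poly}(\nu,\ell)$, with $\Gamma\geq1$, such that $|\partial_h^rV_S(y)|\leq\Gamma\,V_S(y)$ for all unit vectors $h$ and $r\in\{1,2,3\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For arbitrary rates, the variable $Y=\int t^\ell\Delta f(R_t,i)$ can be computed from the arrival times with $O(n)$ queries, and $\mE Y=\phi_i$. Write $Y^2$ as twice an integral over $t'<t$, and bound the gain at time $t'$ by $\Lambda$. Lemma~\ref{lem:moment} then gives
\[
\mE Y^2\leq2\Lambda\int t^{2\ell+1}D_i\leq2\Lambda\,5^{\ell+1}\phi_i^2 .
\]
Since $5^\ell$ is polynomial in $\Lambda$, a median of sample means evaluates $\mathcal{T}$ within additive error $\eta'$ in time polynomial in $n$, $\Lambda$ and $1/\eta'$.

At $\theta=0$ we have $e^{-nt}\leq D_i(t)\leq\Lambda e^{-t}$, so $\|\mathcal{T}(0)\|_\infty=O(\log(2n\Lambda))$. After $r$ approximate iterations from $0$, the distance to the fixed point is at most
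\[
\frac{\rho^r\|\mathcal{T}(0)\|_\infty+\eta'}{1-\rho},\qquad\text{where}\quad\frac1{1-\rho}=10\nu(\lambda+1).
\]
Together with \eqref{eq:pi}, this proves the first claim.

For the second claim, note that $\phi_i$ and $\int t^{\ell+1}Q_{ik}$ are expectations of nonnegative functions of the arrival times that are homogeneous of degree $\ell+1$ or $\ell+2$. Suppose $\|\theta'-\theta\|_\infty\leq\eta$. The joint density of the times under rates $\gamma'$ is at most $e^{2n\eta}$ times their density under rates $e^{-\eta}\gamma$. Each of these expectations therefore changes by a factor of at most $e^{(2n+\ell+2)\eta}$.

It follows that the entries of $P$, which lie in $[0,1]$, have polynomially bounded derivatives in $\theta$. The matrix $(I-P)^{-1}$ is nonnegative with row sums $1/(1-\rho)$, and the first three derivatives of $\ln\psi$ are polynomially bounded. So $\dot\theta$, $\dot P$ and $\dot\pi_i/\pi_i$ are polynomially bounded as well. Hence \eqref{eq:first}, \eqref{eq:second} and the derivative of \eqref{eq:second} are each bounded in absolute value by $\operatorname{poly}(\nu,\ell)\sum_i\pi_i$.
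\end{proof}

\subsection{The Starting Point}

\begin{lemma}\label{lem:start}
Let $S=\{i:y_i^0=1\}$, and suppose that $V:=V_S(y^0)\geq n/2$. Define $\bar t$ by $\bar t^{\,\ell}=4\cdot5^\ell V$. Draw $t\in[0,\bar t]$ with density $\ell t^{\ell-1}/\bar t^{\,\ell}$, and independently draw $z$ from the exponential distribution of rate $1$. Let $A$ contain $S$, and let it contain each $i\in E$ independently with probability
\[
1-\exp\big(-\max\{0,\,t\gamma_i-zx_i\}\big).
\]
Then $A$ violates \eqref{eq:wolsey} with probability at least $1/(16\cdot5^\ell\tau)$.
\end{lemma}

\begin{proof}
Let $\mathcal{V}$ be the event that $A$ violates \eqref{eq:wolsey}. Fix $t$, and let $F(z)=\mE[\tau-f(A)\mid t,z]$. This function is bounded and Lipschitz, and $F(0)=H(t)$. For almost all $z$,
\[
F'(z)=\sum_{i\in E:\,zx_i<t\gamma_i}x_i\,\mE[\Delta f(A,i)\mid t,z].
\]
Outside $\mathcal{V}$ we have $\tau-f(A)\leq\sum_{i\in E}x_i\Delta f(A,i)$. Hence
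\[
F(z)-F'(z)\leq\tau\Pr[\mathcal{V}\mid t,z]+\Lambda\sum_{i\in E:\,zx_i\geq t\gamma_i}x_i .
\]
Since $F(0)=\int_0^\infty e^{-z}(F(z)-F'(z))\,dz$, we obtain
\[
H(t)\leq\tau\Pr[\mathcal{V}\mid t]+\Lambda\sum_{i\in E:\,x_i>0}x_ie^{-t\gamma_i/x_i}.
\]
Multiply by $\ell t^{\ell-1}$ and integrate over $[0,\bar t]$:
\begin{equation}\label{eq:start}
\ell\int_0^{\bar t}t^{\ell-1}H(t)\,dt\leq\tau\,\bar t^{\,\ell}\Pr[\mathcal{V}]+\Lambda\,\ell!\sum_{i\in E}x_i^{\ell+1}\gamma_i^{-\ell}.
\end{equation}

For $i\in E$ we have $y_i^0<1$, and so $g_i\geq y_i^0/2400\geq Lx_i/2400=3\ell x_i$. Also $(3\ell)^{\ell+1}\geq3^\ell\ell!\geq4\Lambda\,\ell!$. By \eqref{eq:pi} and $u^\ell\leq1+u^\lambda$ for $u\geq0$, the last term of \eqref{eq:start} is at most
\[
\frac14\sum_ig_i(g_i/\gamma_i)^\ell\leq\frac14\sum_i(g_i+\pi_i)\leq\frac V2 .
\]
By \eqref{eq:parts}, $\ell\int t^{\ell-1}H=V$. Lemma~\ref{lem:moment} with $r=\ell-1$ shows that the part of this integral beyond $\bar t$ is at most
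\[
\frac{\ell}{\bar t^{\,\ell}}\int t^{2\ell-1}H\leq\frac{5^\ell V^2}{\ell\,\bar t^{\,\ell}}\leq\frac V4 .
\]
Thus \eqref{eq:start} gives $\tau\,\bar t^{\,\ell}\Pr[\mathcal{V}]\geq V/4$, as claimed.
\end{proof}

The algorithm knows $\gamma$ and $V$ only within factors $1\pm\eta$. The inclusion probability of $i$ has derivative at most $1+zx_i\leq1+z$ with respect to $\ln(t\gamma_i)$. The approximation therefore changes the distribution of $A$ by $O(n\eta)$ in total variation. For a small inverse polynomial $\eta$, polynomially many samples find a violated inequality.

\subsection{Proofs of Theorem \ref{thm:round} and Corollary \ref{cor:hull}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
The algorithm makes polynomially many estimates, so by a union bound we may assume that all are accurate. If the first estimate exceeds $n$, then $V_S(y^0)\geq n/2$, and Lemma~\ref{lem:start} applies. Otherwise $V_S(y^0)\leq2n$ and the walk begins.

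Set $\alpha_0=1/(24\nu\Gamma)$. We show by induction that every iteration starts and ends with
\begin{equation}\label{eq:inv}
V_S(y)+\langle\omega,y-y^0\rangle\leq4n .
\end{equation}
This implies $V_S(y)\leq4\nu$. By Lemma~\ref{lem:compute}, within distance $\alpha_0$ of $y$ we have $V_S\leq12\nu$, and the third directional derivatives of $V_S$ are at most $12\nu\Gamma$ in absolute value. Finite differences therefore give the gradient and Hessian of $V_S$ at $y$ within any inverse polynomial error.

The face containing $y$ and the step length $\alpha$ can be computed in polynomial time \cite{gls,schrijver}. By Lemma~\ref{lem:direction}, an approximate least eigenvector of the estimated Hessian on $\cH(y)$ has $\partial_h^2V_S(y)\leq1/2$. Choosing its sign by the estimated gradient gives $\partial_hG_S(y)\leq\alpha_0/4$. So Line~\ref{line:dir} can be carried out.

Along the step, $\partial_h^2G_S\leq1/2+12\nu\Gamma\alpha_0-2=-1$. Hence
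\[
G_S(y+\alpha h)-G_S(y)\leq\alpha\alpha_0/4-\alpha^2/2 .
\]
A full step, with $\alpha=\alpha_0$, decreases $G_S$ by at least $\alpha_0^2/4$. A shorter step increases it by at most $\alpha_0^2/4\leq1/n$. Each shorter step ends in a face of smaller dimension, so there are at most $n$ of them. Updating $S$ only enlarges it, which does not increase $G_S(y)$ by Lemma~\ref{lem:fixed}.

Thus $G_S(y)$ never exceeds its initial value by more than $1$. Since $\|y\|_2^2\leq n$, the left side of \eqref{eq:inv} is at most $2n+n+1\leq4n$. This completes the induction. The initial value of $G_S$ is at most $2\nu$ and all its values are at least $-\nu$, so there are $O(\nu/\alpha_0^2)$ iterations.

At the end $y=\one_S\in\cP(\cM)$, so $S$ is independent. It is a cover by Lemma~\ref{lem:direction}. Integral coordinates never move, so $S\subseteq\operatorname{supp}(y^0)$. The value $(Wy)_j$ is constant while row $j$ is active. Once the row is inactive, this value changes by at most $L$, since each remaining fractional coordinate changes by at most $1$. The bound for $\omega$ follows from \eqref{eq:inv}.
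\end{proof}

Finite precision suffices. One takes $\alpha_0$ to be a power of two, by enlarging $\Gamma$, and $h$ to be a dyadic vector of $\cH(y)$ of almost unit length. Then only the at most $n$ shorter steps introduce new odd denominators. All other computations tolerate small errors, and the rates have polynomially bounded logarithms.

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
No set violates \eqref{eq:wolsey}. Hence for every $\omega$, Theorem~\ref{thm:round} provides a set $S$ of the required kind with $\langle\omega,\one_S-y^0\rangle\leq4n$. If $y^0$ were outside the convex hull of these finitely many sets, a large multiple of a separating vector $\omega$ would contradict this.
\end{proof}

\section{Appendix for Section \ref{sec:part}}\label{app:part}

\begin{proof}[Proof of Theorem~\ref{thm:convert}]
Call $i$ \textit{excluded} if $c_j(i)>b_j$ for some $j$. Let $X$ be the polytope of all $x\in\cP(\cM)$ that vanish on excluded elements and satisfy $\langle c_j,x\rangle\leq b_j$ for all $j$. By assumption, $X$ contains a fractional cover. Run the ellipsoid method on the intersection of $X$ with the inequalities \eqref{eq:wolsey}. A query point outside $X$ is separated directly.

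For a query point $x\in X$, let $y_i^0=\min\{1,Lx_i\}$. Let $\cM'$ be the union of $L$ copies of $\cM$. It has a polynomial-time independence test, and the rank of $T$ in $\cM'$ is
\[
\min_{T'\subseteq T}\big(|T\setminus T'|+L\operatorname{rank}_{\cM}(T')\big);
\]
see \cite{schrijver}. Thus $y^0\in\cP(\cM')$. Put $W_{ji}=c_j(i)/(db_j)$ when $i$ is not excluded and $c_j(i)>0$, and put $W_{ji}=0$ otherwise. Call \round{} on $\cM'$ with $\omega=0$.

If the call returns a violated inequality, use it as the cut. Otherwise stop and return $S$. This set is a cover and a union of $L$ independent sets. It contains no excluded element, so
\[
c_j(S)\leq\langle c_j,y^0\rangle+db_jL\leq(d+1)Lb_j .
\]
All cuts have polynomial encoding length. After polynomially many queries, the ellipsoid method either reaches a point that is not cut or proves that the polytope is empty \cite{gls}. The latter is impossible, so some call returns a cover.
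\end{proof}

If the assumption of the theorem fails, this procedure still stops in polynomial time, and any set it returns has the stated properties. It can therefore be run on guessed budgets.

\begin{proof}[Proof of Corollary~\ref{cor:sckp}]
If $\Lambda\geq n$, then $\tau\leq\Lambda^2$, and the algorithm of \cite{ccc} with $\epsilon=1/(2\tau)$ suffices. So let $\Lambda<n$.

If the elements of cost zero form a cover, return them. Otherwise $v_{OPT}$ lies between $c(i)/p_j$ and $nc(i)/p_j$ for some $j$ and some $i\in U_j$ of positive cost. By trying powers of two in these ranges, we meet a guess $v\in[v_{OPT},2v_{OPT}]$.

For each guess, apply Theorem~\ref{thm:convert} with the free matroid, $c_j(S)=c(S\cap U_j)$, $b_j=p_jv$ and $d=1$. Keep the best cover found. Its budget is at most $4Lv_{OPT}$.
\end{proof}

\section{Appendix for Section \ref{sec:fair}}\label{app:fair}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
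We try each $k\in[n]$ and keep the smallest fair cover found. Consider $k=|OPT|$. The sets $T$ with
\[
|T\cap U_j|\leq\lfloor q_jk\rfloor\ \ \forall j,\qquad\sum_j\max\{|T\cap U_j|,\lceil p_jk\rceil\}\leq k
\]
are the independent sets of a matroid \cite{halabi}, and $OPT$ is one of them. We find a cover $S$ that is a union of $L$ such sets. For $\Lambda<n$ we use Theorem~\ref{thm:convert}. For $\Lambda\geq n$ we use the greedy algorithm of \cite{fk} with $\epsilon=1/(2\tau)$, which needs $\lceil\log_2(2\tau)\rceil\leq L$ sets.

Define
\[
l_j=\max\{|S\cap U_j|,\lceil p_jLk\rceil\},\qquad u_j=\min\{|U_j|,\lfloor q_jLk\rfloor\}.
\]
Adding the inequalities for the $L$ independent sets shows that $|S\cap U_j|\leq u_j$ and $\sum_jl_j\leq Lk$. A fair set of size $Lk$ exists, so $\lceil p_jLk\rceil\leq u_j$ and $\sum_ju_j\geq Lk$. Hence there are integers $n_j\in[l_j,u_j]$ with sum $Lk$.

Add elements to $S$ until it has $n_j$ elements in each group $U_j$. The resulting set is fair and has size $Lk$. It is a cover because $f$ is monotone.
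\end{proof}

\end{document}
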